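# The Exact Participation Threshold of Dual-Free ADMM-based Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** RERCE-Fed is a federated learning algorithm obtained from ADMM by eliminating the dual variables and then scheduling only $C$ of the $K$ clients in each round. We ask how many clients must be scheduled for it to retain ADMM's convergence for all data and all penalty parameters. For weighted least-squares regression, we answer this for every pair $(K,C)$. When $C\ge20$, the necessary and sufficient condition is $K\le3C-6$. Under this condition, every instance converges geometrically in mean square. Otherwise, some instance diverges exponentially with probability one, even over noiseless links. Three more scheduled clients than $K/3$ suffice for arbitrary convex losses. The analysis starts from a pathwise conservation law, which also identifies a removable bias and shows that link noise makes the mean-square error grow linearly, at a rate we compute exactly.

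## I. Introduction

Federated learning (FL) trains a model on data held by many clients, only some of which communicate in any round. The alternating direction method of multipliers (ADMM) is attractive here because, on convex problems, it converges for every penalty parameter. The server therefore needs no information about the curvature of private losses.

Lari, Arablouei, Gogineni, and Werner [1] proposed a particularly economical variant, RERCE-Fed. Each client stores one model vector. The server averages the models it receives and broadcasts a linear extrapolation of its last two averages. Neither update involves the total number of clients. The analysis in [1] concludes that the algorithm is unbiased and has a finite steady-state mean-square error (MSE), with no restriction on participation.

The closest algorithms with convergence guarantees compensate explicitly for sampling. FedDyn [2] is equivalent to minibatch Point-SAGA [3], [4]. It converges for every penalty and batch size on smooth, strongly convex losses [4], and has recently been analyzed when only the average loss is strongly convex [5]. The stochastic primal-dual hybrid gradient method [6], [7] weights its extrapolation by inverse sampling probabilities. We show that RERCE-Fed is FedDyn with its server correction amplified by $K/C$, which places it outside these results. Enlarged parameter ranges are known for the Chambolle–Pock method [8], [9], but they concern the deterministic iteration.

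In this paper, we determine how much sampling the uncompensated recursion tolerates. To our knowledge, this question has not been studied. Our contributions are:

- We find the exact participation threshold for weighted least-squares (WLS) regression. It is the same for mean-square and almost-sure convergence.
- We prove convergence for all closed convex losses when $K\le3C-9$. Thus the critical participation rate is $1/3$ in this class too.
- We compute the limit of the algorithm and its MSE growth under link noise, correcting the corresponding conclusions of [1].

Section II describes the algorithm and its conservation law. Section III states the results, and Section IV analyzes the recursion. Section V gives examples, and Section VI concludes.

## II. Dual-Free Federated Learning

### A. WLS Regression and RERCE-Fed

There are $K\ge2$ clients with losses $J_k(w)=\|y_k-X_kw\|_{W_k}^2$ on $\mathbb R^L$. The Hessians $H_k=2X_k^\top W_kX_k\succeq0$ may be singular, but $H_\Sigma=\sum_kH_k\succ0$. Let $w^\star$ minimize $\sum_kJ_k$. For a penalty $\rho>0$, put

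$$M_k=\rho(H_k+\rho I)^{-1},\qquad \widehat w_k=2(H_k+\rho I)^{-1}X_k^\top W_ky_k .$$

Let $a_{k,n}\in\{0,1\}$ indicate whether client $k$ is scheduled in round $n$. With downlink noise $\zeta_{k,n}$ and uplink noise $\eta_{k,n}$, RERCE-Fed [1, Algorithm 1] is

$$\begin{aligned}
s_n&=2w_n-w_{n-1},\\
w_{k,n+1}&=w_{k,n}+a_{k,n}M_k(s_n+\zeta_{k,n}-w_{k,n}),\\
w_{n+1}&=\frac1C\sum_ka_{k,n}(w_{k,n+1}+\eta_{k,n}).
\end{aligned}\tag{1}$$

Initial values are deterministic. We assume the following.

**A1:** The scheduled sets are independent, uniformly distributed subsets of size $C$.

**A2:** The noise vectors have mean zero and covariances $\sigma_{\zeta_k}^2I$ and $\sigma_{\eta_k}^2I$. They are independent of one another and of the schedule.

### B. A Conserved Quantity

Set $z_{k,n}=\nabla J_k(w_{k,n})/\rho$. The update of a scheduled client is equivalent to

$$\begin{aligned}
w_{k,n+1}&=\operatorname{prox}_{J_k/\rho}(z_{k,n}+s_n+\zeta_{k,n}),\\
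z_{k,n+1}&=z_{k,n}+s_n+\zeta_{k,n}-w_{k,n+1}.
\end{aligned}\tag{2}$$

With $z_k$ as the stored vector, (2) also defines the algorithm for general convex losses.

**Proposition 1:** For every schedule, $\mathcal I_n=\sum_kz_{k,n}+C(w_n-w_{n-1})$ satisfies

$$\mathcal I_{n+1}=\mathcal I_n+\sum_ka_{k,n}(\zeta_{k,n}+\eta_{k,n}).$$

*Proof:* Sum the second line of (2) over the scheduled clients. Then use the server update and $s_n-w_{n+1}=(w_n-w_{n-1})-(w_{n+1}-w_n)$. ∎

For WLS, the only consensus value compatible with $\mathcal I_n$ is

$$c_n=w^\star+\rho H_\Sigma^{-1}\mathcal I_n. \tag{3}$$

The *original initialization* of [1, Algorithm 1] is $w_0=w_{-1}=0$ and $w_{k,0}=\widehat w_k$. It gives $z_{k,0}=-\widehat w_k$, and hence

$$c_0-w^\star=-\rho H_\Sigma^{-1}\sum_k\widehat w_k .$$

Taking $w_0=\frac1K\sum_k\widehat w_k$, as in [1, Section II-B], multiplies this bias by $1-C/K$.

The *calibrated initialization* $w_0=w_{-1}=0$, $z_{k,0}=0$ removes the bias at no cost. A client simply returns $\widehat w_k+M_k(s_n+\zeta_{k,n})$ the first time it is scheduled. Equivalently, $w_{k,0}$ is any minimizer of $J_k$.

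Without noise and with $\mathcal I_0=0$, Proposition 1 gives $s_n=w_n-\frac1C\sum_kz_{k,n}$. FedDyn uses the same client update but broadcasts $w_n-\frac1K\sum_kz_{k,n}$.

## III. The Participation Threshold

Define $K^*(C)$ by the following table.

| $C$ | $1$ | $2,3$ | $4,\dots,7$ | $8,\dots,19$ | $\ge20$ |
|---|---|---|---|---|---|
| $K^*(C)$ | $1$ | $3C-3$ | $3C-4$ | $3C-5$ | $3C-6$ |

**Theorem 1:** Suppose that the links are noiseless.

(a) If $K\le K^*(C)$, then for every WLS problem, penalty, and initialization, $w_n$ and all $w_{k,n}$ converge to $c_0$ geometrically in mean square, and hence almost surely.

(b) If $K>K^*(C)$, then for every $\rho>0$ there is a WLS problem on which both the original and the calibrated initialization give

$$\liminf_{n\to\infty}\frac1n\log\big(\|w_n\|+\|w_{n-1}\|\big)>0\quad\text{almost surely.}$$

For proper closed convex losses, call $(c,z^\star)$ a *saddle point* if $\rho z_k^\star\in\partial J_k(c)$ for every $k$ and $\sum_kz_k^\star=0$. Such a point $c$ minimizes $\sum_kJ_k$.

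**Theorem 2:** Let the losses be proper, closed, and convex, and let a saddle point exist. Suppose that the links are noiseless, $\mathcal I_0=0$, and $K\le3C-9$. For every $\rho>0$, the sequence $(w_n,z_{1,n},\dots,z_{K,n})$ is bounded in mean square and converges almost surely to a saddle point. Each $w_{k,n}$ has the same limit as $w_n$.

**Theorem 3:** Consider a WLS problem with $\sigma^2=\sum_k(\sigma_{\zeta_k}^2+\sigma_{\eta_k}^2)>0$. For every $(K,C)$, the total MSE of $(w_{1,n},\dots,w_{K,n},w_n,w_{n-1})$ is at least a positive multiple of $n$. If $K\le K^*(C)$, then for every client

$$\mathbb E\|w_{k,n}-w^\star\|^2=n\,\frac CK\,\rho^2\sigma^2\operatorname{tr}(H_\Sigma^{-2})+O(1).$$

*Remark 1:* The different conclusions of [1] rest on two invalid steps. Its transition matrix is treated as independent of the state, although both depend on earlier schedules. Its spectral radius is inferred from block row sums, although the matrix has negative entries. Our results remain compatible with good finite-horizon experiments: Theorem 1(b) is a worst-case statement, and the bias and noise growth are small when $\rho H_\Sigma^{-1}$ is small. Accumulation of disturbances in a conserved quantity is familiar from gradient tracking [10].

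## IV. Performance Analysis

We use the constants

$$p=\frac CK,\quad q=1-p,\quad b=2-3p,\quad \kappa=\frac{K-C}{C(K-1)}\in[0,1],$$

and

$$\chi=b(1+2\kappa)-(1-\kappa)=\frac{D}{KC(K-1)},\tag{4}$$

where $D=(K-C)(5K-6C)-C(K-1)(3C-K)$. Appendix A shows that

$$K\le K^*(C)\Rightarrow D\le0,\qquad K>K^*(C)\Rightarrow D\ge3. \tag{5}$$

Links are noiseless except in Section IV-D. The construction for Theorem 1(b) is in Appendix C.

### A. Drift Relations

For $K$-tuples of vectors, write $\langle x,x'\rangle=\frac1K\sum_kx_k^\top x_k'$ and $\bar x=\frac1K\sum_kx_k$. A single vector is identified with a constant tuple, which preserves its norm.

Fix a reference pair $(c,z^\star)$. For WLS, take $c=c_0$ and $z_k^\star=\nabla J_k(c_0)/\rho$. For Theorem 2, take any saddle point. Define

$$f_k(x_k)=\frac{J_k(c+x_k)-J_k(c)}\rho-(z_k^\star)^\top x_k\ge0,\qquad f(x)=\frac1K\sum_kf_k(x_k).$$

We suppress the round index and write

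$$w=w_n-c,\quad v=w_n-w_{n-1},\quad s=w+v,\quad u_k=z_{k,n}-z_k^\star .$$

Proposition 1 gives $\bar u=-pv$, so $(w,u)$ is the state. For every client, scheduled or not, put

$$x_k=\operatorname{prox}_{f_k}(s+u_k),\quad d=s-x,\quad g=u+d,\quad e=d-\bar d.$$

Then $g_k\in\partial f_k(x_k)$ and $0\le f(x)\le\langle x,g\rangle$. With $+$ denoting the next round and $\xi=\frac1C\sum_ka_ke_k$,

$$u_k^+=u_k+a_kd_k,\qquad v^+=v-\bar d-\xi,\qquad w^+=\bar x-\xi. \tag{6}$$

Let $\mathbb E_n$ condition on the history before the schedule of round $n$ is drawn, and let $\Delta F=\mathbb E_nF^+-F$. Sampling without replacement gives $\mathbb E_n\xi=0$ and $\mathbb E_n\|\xi\|^2=\kappa\|e\|^2$. Define

$$\begin{aligned}
V&=\tfrac1p\|u\|^2+\|w\|^2-q\|w-v\|^2,\\
U&=\langle w,v\rangle-\tfrac12\|v\|^2,\\
G&=f(x)-\langle x,u\rangle+\tfrac12\|x-w\|^2 .
\end{aligned}$$

**Proposition 2:** At every state,

$$\Delta V=b\|v\|^2-(1-\kappa)\|e\|^2-2\langle x,g\rangle, \tag{7}$$

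$$\Delta U=\|v\|^2-\tfrac12\|\bar d\|^2-(1-\tfrac\kappa2)\|e\|^2-\langle x,d\rangle, \tag{8}$$

$$\Delta G\le\kappa\|e\|^2-p\langle x,d\rangle-\tfrac12\mathbb E_n\|\bar d^++\xi\|^2. \tag{9}$$

*Proof:* See Appendix B.

The function $V$ adapts the Point-SAGA Lyapunov function [3], [4], but (7) alone guarantees descent only for $p\ge2/3$. Relation (9) uses convexity between consecutive iterates, as in the deterministic analyses [8], [11]. Here it is applied to updates that may never be executed.

### B. Mean-Square Convergence for WLS

We prove Theorem 1(a). Rescale so that $\rho=1$, and let $H$ and $M$ act blockwise on tuples. Then $x=M(s+u)$ and $g=Hx$. Thus (6) is a linear recursion on all pairs $(w,u)$, with independent, identically distributed coefficients.

The state's second-moment matrix evolves under a linear map $\mathcal Q$ that preserves positive semidefiniteness. We show that its spectral radius is below one.

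*Step 1: the spectral radius is never one.* A linear map preserving a proper cone has an eigenvector in that cone for its spectral radius [12, Ch. 1]. If the radius were one, there would therefore be a nonzero random initial state with constant second moments. For this process, put

$$E_v=\mathbb E\|v\|^2,\quad E_e=\mathbb E\|e\|^2,\quad E_d=\mathbb E\|\bar d\|^2,\quad A=\mathbb E\langle x,g\rangle,\quad B=\mathbb E\langle x,d\rangle .$$

Since $V,U,G$ are quadratic forms in the state, Proposition 2 yields

$$bE_v=(1-\kappa)E_e+2A, \tag{10}$$

$$E_v=\tfrac12E_d+(1-\tfrac\kappa2)E_e+B, \tag{11}$$

$$\mathbb E\|\bar d^++\xi\|^2\le2\kappa E_e-2pB. \tag{12}$$

The second moment of the component of $u$ in $\ker H$ is multiplied by $q$ in each round, so this component vanishes. Hence $u,g,d\in\operatorname{range}H$. On that space, define $\|h\|_\dagger^2=\langle h,H^\dagger h\rangle$ using the pseudoinverse.

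Because $u_k^+$ is $g_k$ with probability $p$ and $u_k$ otherwise, stationarity gives $\mathbb E\|u\|_\dagger^2=\mathbb E\|g\|_\dagger^2=A$. Also $\langle x,d\rangle=\langle g,g-u\rangle_\dagger$. Therefore

$$B=\tfrac12\mathbb E\|d\|_\dagger^2,\qquad 0\le B\le2A. \tag{13}$$

Next, let $\nu_k=(a_k-p)d_k$. By (6),

$$d^+-\mathbb E_nd^+=-2\xi-M(\nu-2\xi).$$

Completing a square and using $M\preceq H^\dagger$ on $\operatorname{range}H$, we obtain

$$\begin{aligned}
\mathbb E\langle\bar d^+,\xi\rangle
&=-2\kappa E_e+\mathbb E\big[2\langle\xi,M\xi\rangle-\langle\xi,M\nu\rangle\big]\\
&\ge-2\kappa E_e-\tfrac18\mathbb E\|\nu\|_\dagger^2
=-2\kappa E_e-\tfrac14pqB.
\end{aligned}$$

Expanding (12) now gives $E_d\le5\kappa E_e$. By (11) and (13),

$$E_v\le(1+2\kappa)E_e+2A. \tag{14}$$

If $b\le0$, then (10) forces $A=0$. If $b>0$, then $\kappa>0$, so $\chi\le0$ implies $b<1$. Combining (10) and (14) gives $2(1-b)A\le\chi E_e\le0$, and again $A=0$.

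It follows that $g=u=0$, so $v=d=0$ and $x_k=w$. Then $H_kw=0$ for every $k$, which forces $w=0$. This contradicts the choice of the state.

*Step 2: one instance is stable.* Take $M_k=\varepsilon I$ for all $k$, and write $w^-=w-v$. Then

$$\langle x,g\rangle\ge\varepsilon(1-\varepsilon)\|u-\bar u\|^2,\qquad
\mathbb E_n\|w^+\|^2=O(\varepsilon^2)\big(\|w\|^2+\|w^-\|^2+\|u-\bar u\|^2\big).$$

The form $V+10\|w\|^2+5\|w^-\|^2$ is positive definite. By (7) and $b\le2$, its drift is at most

$$-\|w\|^2-\|w^-\|^2-2\varepsilon(1-\varepsilon)\|u-\bar u\|^2+10\,\mathbb E_n\|w^+\|^2 .$$

This is negative definite for small $\varepsilon$, so the spectral radius is below one for this instance.

*Step 3: all instances are stable.* The admissible tuples $(H_k)$ form a convex set, on which the spectral radius is continuous. By Steps 1 and 2, it is below one throughout. Finally,

$$\mathbb E\|w_{k,n+1}-c_0\|^2=q\,\mathbb E\|w_{k,n}-c_0\|^2+p\,\mathbb E\|x_k\|^2,$$

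so the local errors also decay geometrically. ∎

### C. Convergence for Convex Losses

We prove Theorem 2. Let $G'=G-pU+\frac p2\|\bar d\|^2$. For $q>0$, the inequality $p\|h\|^2-\|h+\xi\|^2\le\frac pq\|\xi\|^2$, together with (8) and (9), gives

$$\Delta G'\le-p\|v\|^2+\beta\|e\|^2,\qquad \beta=p+\kappa\Big(1+\frac{p^2}{2q}\Big).$$

Suppose first that $p\le2/3$. Since $\kappa(K-1)=q/p$, the condition $b/p<(1-\kappa)/\beta$ is equivalent to

$$\frac qp+\frac{bq}{p^2}<3C-K-1+\frac b2 .$$

The left side is below $8$ because $p>1/3$, and the right side is at least $8$. We can thus choose $\lambda\in(b/p,(1-\kappa)/\beta)$. If $p>2/3$, choose $\lambda=0$. In both cases $b/p<\lambda<1/p$, and $\Phi=V+\lambda G'$ satisfies

$$\Delta\Phi\le-\gamma(\|v\|^2+\|e\|^2)-2\langle x,g\rangle \tag{15}$$

for some $\gamma>0$.

We next bound $\Phi$ from below. The proof of (9) uses the next proximal step only through

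$$x^++g^+=s^++u^+,\qquad f(x^+)-f(x)\le\langle x^+-x,g^+\rangle .$$

Since $f(x)\ge0$, both relations survive if we replace $(x^+,g^+,f(x^+))$ by $(s^++u^+,0,0)$, and accordingly $d^+$ by $-u^+$. Hence (15) survives too. This replacement turns $\Phi^+$ into $\Phi^\circ(w^+,u^+)$, where

$$\Phi^\circ(w,u)=\Big(\frac1p-\frac\lambda2\Big)\|u-\bar u\|^2+p\Big\|w+\frac qpv\Big\|^2+\Big[\frac{p^2+p-1}p+\frac\lambda2(1+p-p^2+p^3)\Big]\|v\|^2 .$$

The bracket increases strictly with $\lambda$ and equals $q(1-2p+3p^2)/2\ge0$ at $\lambda=b/p$. Thus $\Phi^\circ$ is positive definite, and

$$\Phi\ge\mathbb E_n\Phi^\circ(w^+,u^+)+\gamma(\|v\|^2+\|e\|^2)\ge\gamma'(\|w\|^2+\|u\|^2)$$

for some $\gamma'>0$. The last step uses $w=w^+-v^+$, $u=\mathbb E_nu^+-pd$, and $d=e+v-\mathbb E_nv^+$.

Consequently, $\Phi$ is a nonnegative supermartingale. It converges almost surely, and the state is bounded both almost surely and in mean square. Summing (15), and using the formula for $d$ above, shows that $v$, $d$, and $\langle x,g\rangle$ tend to zero almost surely.

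Closedness of the subdifferential graphs now makes every cluster point a saddle point. Moreover, $0\le f(x)\le\langle x,g\rangle$ implies

$$\Phi-\big(p\|w\|^2+\|u\|^2/p\big)\to0 .$$

So this weighted distance to any fixed saddle point converges almost surely.

We finish with the standard argument of [13]. The distances converge simultaneously for a countable dense set of saddle points, and hence for all saddle points. The distance to a cluster point must then tend to zero. Finally, each client is scheduled infinitely often, and at those times its new model is $w_n+v-d_k$. It therefore has the same limit as $w_n$. ∎

### D. Mean-Square Error over Noisy Links

We prove Theorem 3. By Proposition 1 and A2, $c_n$ is a random walk with

$$\mathbb E\|c_n-w^\star\|^2=\|c_0-w^\star\|^2+np\rho^2\sigma^2\operatorname{tr}(H_\Sigma^{-2}). \tag{16}$$

By (3), $c_n-w^\star$ is a fixed linear function of the stacked model errors. This proves the first claim.

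Subtract $c_n$ from each block of $(w_{1,n},\dots,w_{K,n},w_n,w_{n-1})$, and call the result $Y_n$. Then

$$Y_{n+1}=\mathcal A_nY_n+\epsilon_n,$$

where $\mathcal A_n$ is the noiseless transition matrix and $\epsilon_n$ is linear in the noise of round $n$. Both $Y_n$ and $\epsilon_n$ lie in the kernel of the linear function just mentioned. On this kernel, Theorem 1(a) gives geometric mean-square decay.

Hence the contribution of $\epsilon_j$ to $Y_n$ has $L^2$ norm $O(r^{n-j})$ for some $r<1$. Conditioning on the schedule shows that it is uncorrelated with $c_{l+1}-c_l$ for $l\ne j$. Thus $\mathbb E\|Y_n\|^2$ and $\mathbb E[Y_n(c_n-w^\star)^\top]$ are bounded, and (16) completes the proof. ∎

## V. Examples

*Example 1:* The main experiments of [1] use $K=100$. For that network, convergence on all WLS problems holds exactly when $C\ge36$. Convergence for all convex losses is guaranteed when $C\ge37$.

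*Example 2:* Take $K=2$, $C=1$, and

$$X_1=(1,\theta),\quad X_2=(1,-\theta),\quad y_1=-y_2=\theta,\quad W_1=W_2=\tfrac\rho2\theta^{-4}.$$

This is the construction of Appendix C with $N=1$ and $\Omega=I$, for which (17) is exact and $\bar F=1/4$. For small $\theta$, two clients with one observation each therefore make RERCE-Fed diverge almost surely.

*Example 3:* Monotonicity of the gradients alone cannot give the rate $1/3$. Replace every $\nabla f_k$ by multiplication by $\vartheta\in\mathbb C$ on $\mathbb R^2\cong\mathbb C$. This map is strongly monotone if $\operatorname{Re}\vartheta>0$. The mean error has the characteristic equation

$$(1+\vartheta)\lambda^2=(1+q)\lambda-q .$$

Prescribing $\lambda=\exp(it)$ gives $\operatorname{Re}\vartheta=bt^2/2+O(t^4)$. For every $p<2/3$, a small $t$ and a slight increase of $|\lambda|$ thus produce an unstable, strongly monotone instance.

## VI. Conclusion and Future Work

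RERCE-Fed converges on all WLS problems, for all penalties, exactly when $K\le K^*(C)$. Its conservation law determines the limit, supplies an unbiased initialization, and rules out a finite steady-state MSE under persistent link noise.

For general convex losses and $C\ge20$, our results leave only $K\in\{3C-8,3C-7,3C-6\}$ undecided. The variant of [1] with continual local updates is a different recursion, and its threshold remains open.

## Appendix A: Evaluation of $K^*(C)$

For $C=1$, we have $D=3(K-1)(2K-3)\ge3$. For $C\ge2$, $D$ is a convex quadratic in $K$ that is negative at $K=C$. It therefore changes sign once on $K\ge C$ and increases afterwards. The following values prove (5).

| $K$ | $D$ | Negative for | At least $3$ for |
|---|---|---|---|
| $3C-2$ | $12C^2-32C+20$ | | $C\ge2$ |
| $3C-3$ | $9C^2-45C+45$ | $C=2,3$ | $C\ge4$ |
| $3C-4$ | $6C^2-56C+80$ | $4\le C\le7$ | $C\ge8$ |
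| $3C-5$ | $3C^2-65C+125$ | $8\le C\le19$ | $C\ge20$ |
| $3C-6$ | $180-72C$ | $C\ge20$ | |

## Appendix B: Proof of Proposition 2

Using $x+g=s+u$ and $\bar u=-pv$, we have

$$\Delta\big(\|u\|^2/p\big)=\|g\|^2-\|u\|^2=\|s\|^2-2p\langle s,v\rangle-\|\bar x\|^2-\|e\|^2-2\langle x,g\rangle .$$

Together with $\mathbb E_n\|w^+\|^2=\|\bar x\|^2+\kappa\|e\|^2$ and $w^+-v^+=w$, this gives (7).

Since $U^+=\langle w,v^+\rangle+\frac12\|v^+\|^2$,

$$\Delta U=\|v\|^2-\langle s,\bar d\rangle+\tfrac12\|\bar d\|^2+\tfrac\kappa2\|e\|^2 .$$

Substituting $\langle s,\bar d\rangle=\langle x,d\rangle+\|\bar d\|^2+\|e\|^2$ gives (8).

For (9), convexity gives $f(x^+)\le f(x)+\langle x^+-x,u^++d^+\rangle$. We also have $x^+-w^+=v^+-d^+$ and $x^+-x=v^+-d^++e-\xi$. Hence

$$G^+\le f(x)-\langle x,u^+\rangle+\tfrac12\|v^+\|^2+\tfrac12\|e-\xi\|^2-\tfrac12\|d^++\xi-e\|^2 .$$

The last norm is at least $\|\bar d^++\xi\|$. Now take conditional expectations, using $\mathbb E_nu^+=u+pd$ and

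$$\mathbb E_n\big(\|v^+\|^2+\|e-\xi\|^2\big)=\|x-w\|^2+2\kappa\|e\|^2 .\qquad∎$$

## Appendix C: Proof of Theorem 1(b)

We give the clients heavily weighted, nearly parallel observations. The error then oscillates slowly, and sampling feeds energy into the oscillation. We estimate its logarithmic growth by phase averaging, a classical technique for random oscillators [14]. All required estimates are derived below.

*Step 1: the data.* Let $\mathcal C=\{h\in(\mathbb R^N)^K:\bar h=0\}$, with the averaged inner product. A $K\times K$ matrix acts on tuples through the client index. Put

$$\Pi=I-\mathbf 1\mathbf 1^\top/K,\qquad \tau(T)=\frac{\operatorname{tr}(T\Pi)}{K-1}.$$

For schedule indicator vectors $a,a',a''$, define

$$T=\operatorname{diag}(a-p\mathbf 1)\big[I-\mathbf 1(2a'-a'')^\top/C\big].$$

There are finitely many such matrices. For any $\varepsilon>0$ and sufficiently large $N$, there is an orthonormal basis $(\phi_j)$ of $\mathcal C$ such that $T_{jl}=\langle\phi_j,T\phi_l\rangle$ satisfies

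$$\big|T_{jl}-\tau(T)\mathbf 1_{\{j=l\}}\big|\le\varepsilon\quad\text{for all }T,j,l. \tag{17}$$

Indeed, for a uniformly random orthonormal basis, $T_{jl}$ has mean $\tau(T)\mathbf 1_{\{j=l\}}$. A $1$-Lipschitz function on the unit sphere of $\mathbb R^m$ deviates from its mean by more than $t$ with probability at most $2\exp(-c'mt^2)$, for an absolute constant $c'>0$ [15, Ch. 5]. Apply this to $\phi_j$, conditionally on $\phi_l$ when $j\ne l$. A union bound over the $O(N^2)$ entries proves (17).

Define $\Omega\phi_j=\omega_j\phi_j$, with positive, rationally independent $\omega_j$. On $\mathbb R^L=\mathbb R^N\oplus\mathcal C$, set

$$X_k(\alpha,h)=\alpha+\theta(\Omega h)_k,\qquad W_k=\tfrac\rho2\theta^{-4}I,\qquad y_k=X_kw^\star,$$

where $w^\star=(0,h^\star)\ne0$ is fixed. The stacked data matrix is invertible, and its inverse has norm $O(1/\theta)$.

We choose $\varepsilon$ in Step 4, depending only on $K$ and $C$, and take $\theta$ small last. Constants in $O(\theta^j)$ may depend on the earlier choices, but not on $\theta$, the round, or the schedule.

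*Step 2: an invariant cone.* Write

$$u_k=X_k^\top\mu_k,\quad d_k=X_k^\top\delta_k,\quad w=(\alpha,h),\quad w-v=(\alpha^-,h^-),\quad \mu^\circ=\mu-\bar\mu .$$

The relations $\bar u=-pv$ and $g_k=\theta^{-4}X_k^\top X_kx_k$ give

$$\begin{gathered}
v=-\tfrac1p(\bar\mu,\theta\Omega\mu^\circ),\qquad X_kx_k=\theta^4(\mu_k+\delta_k),\\
\delta_k=(X_kX_k^\top+\theta^4I)^{-1}(X_ks-\theta^4\mu_k).
\end{gathered}\tag{18}$$

Define the complex vector $Z=\sqrt p\,h+i\mu^\circ/\sqrt p$. Choose $\ell>0$ so that $\|\frac1C\sum_ka_k(\Omega h)_k\|\le\frac\ell2\|Z\|$ for all states and schedules. Consider the cone

$$Z\ne0,\qquad\|\alpha\|\le\ell\theta\|Z\|,\qquad\|\alpha^-\|\le2\ell\theta\|Z\| .$$

By homogeneity, normalize $\|Z\|=1$ in one-step estimates. In the cone, $v$ and $\bar\mu$ are $O(\theta)$. Since $X_kX_k^\top=I+O(\theta^2)$, equations (6) and (18) yield

$$\begin{aligned}
\delta_k&=2\alpha-\alpha^-+\theta(\Omega h)_k+O(\theta^2),\\
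\alpha^+&=-\frac\theta C\sum_ka_k(\Omega h)_k+O(\theta^2),\\
Z^+&=Z+i\theta\Omega Z+\frac i{\sqrt p}\Pi\operatorname{diag}(a-p\mathbf 1)\delta+O(\theta^2).
\end{aligned}\tag{19}$$

In particular, $Z^+-Z=O(\theta)$, and the cone is invariant for small $\theta$.

Both initializations lie in this cone. They have $v=0$, so $\mu=0$ by (18), and the initial error is $w=-c_0$. For the calibrated initialization, $c_0=w^\star$. For the original one, $u=0$ implies $X_kc_0=X_k\widehat w_k=y_k+O(\theta^5)$, so $c_0=w^\star+O(\theta^4)$.

*Step 3: the energy.* Put

$$Q=\|2\alpha-\alpha^-\|^2+\|\alpha\|^2,\qquad \Psi=V-bU+\tfrac b2Q .$$

By (18), $\langle x,g\rangle$ and $\langle x,d\rangle$ are $O(\theta^4)$. By (19), the following hold up to $O(\theta^3)$:

$$\|e\|^2=\theta^2\|\Omega h\|^2,\qquad\|\bar d\|^2=\|2\alpha-\alpha^-\|^2,\qquad\Delta Q=5\kappa\|e\|^2-\|\bar d\|^2 .$$

Thus (7) and (8) give

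$$\Delta\Psi=\chi\theta^2\|\Omega h\|^2+O(\theta^3). \tag{20}$$

Direct expansion also gives $\Psi=\|Z\|^2-\theta\langle h,\Omega\mu^\circ\rangle+O(\theta^2)$, so $\Psi>0$ in the cone. For $n\ge2$, apply the second line of (19) to the two preceding rounds. We obtain, pathwise,

$$\Psi^+-\Psi=\frac{2\theta}p\langle\mu^\circ,T\Omega h\rangle+O(\theta^2), \tag{21}$$

where $a,a',a''$ are the schedules of rounds $n,n-1,n-2$.

Now expand the logarithm to second order, using (20), (21), and $\|Z_n-Z_{n-2}\|=O(\theta)\|Z_{n-2}\|$. This gives

$$\mathbb E_{n-2}\big[\log\Psi_{n+1}-\log\Psi_n\big]=\theta^2F(Z_{n-2})+O(\theta^3), \tag{22}$$

where

$$F(Z)=\chi\frac{\|\Omega h\|^2}{\|Z\|^2}-\frac2{p^2}\frac{\mathbb E_T\langle\mu^\circ,T\Omega h\rangle^2}{\|Z\|^4}$$

and $\mathbb E_T$ averages over three independent schedules.

*Step 4: the phase average is positive.* Write $Z=\sum_jr_j\exp(it_j)\phi_j$ with $\sum_jr_j^2=1$. Let $\bar F$ be the average of $F$ over independent uniform phases $t_j$, and put $m=\sum_j\omega_j^2r_j^2$. The average of $\|\Omega h\|^2$ is $m/(2p)$. Moreover,

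$$\langle\mu^\circ,T\Omega h\rangle=\sum_{j,l}T_{jl}\,\omega_lr_jr_l\sin t_j\cos t_l .$$

The functions $\sin t_j\cos t_l$ are mutually orthogonal. Their mean square is $1/8$ for $j=l$ and $1/4$ otherwise. By (17), the average square of this sum is therefore at most

$$m\Big[\frac{(|\tau(T)|+\varepsilon)^2}8+\frac{\varepsilon^2}4\Big].$$

We have

$$\tau(T)=-\frac{(2a'-a'')^\top(a-p\mathbf 1)}{C(K-1)},\qquad \operatorname{Cov}(a)=\frac{pqK}{K-1}\Pi,$$

so $\mathbb E_T\tau(T)^2=5q^2/(K-1)^3$. Using (4),

$$\bar F\ge\frac m{2p}\left[\frac{D-\frac52\big(\frac{K-C}{K-1}\big)^2}{KC(K-1)}-O(\varepsilon)\right],$$

where the last constant depends only on $K$ and $C$. By (5), $D\ge3$. Since $m\ge\min_j\omega_j^2$, a sufficiently small $\varepsilon$ makes $\bar F\ge\gamma>0$ uniformly in $Z$.

*Step 5: almost-sure growth.* The function $F-\bar F$ is a finite sum of monomials in the coordinates of $Z$ and their conjugates, divided by powers of $\|Z\|$. Under the flow $Z\mapsto\exp(it\Omega)Z$, each term is multiplied by $\exp(i\lambda t)$ for some $\lambda$. Rational independence ensures $\lambda\ne0$.

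Divide each term by its $i\lambda$ and sum. The result is a real, smooth, scale-invariant function $\Gamma$ whose derivative along the flow is $F-\bar F$. By (19),

$$\Delta\Gamma=\theta(F-\bar F)+O(\theta^2).$$

Combining this with (22), the process $\Lambda_n=\log\Psi_n-\theta\Gamma(Z_n)$ satisfies

$$\mathbb E_{n-2}[\Lambda_{n+1}-\Lambda_n]=\theta^2\bar F(Z_{n-2})+O(\theta^3)\ge\gamma\theta^2/2$$

for small $\theta$.

The increments of $\Lambda_n$ are bounded. After subtracting these conditional means, they form martingale differences along each residue class of $n$ modulo $3$. The martingale strong law gives $\liminf_n\Lambda_n/n\ge\gamma\theta^2/2$ almost surely.

Finally, $\Gamma$ is bounded and $\Psi_n\le2\|Z_n\|^2$. For the fixed $\theta$, (18) bounds $\|Z_n\|$ by a constant multiple of $\|w_n-c_0\|+\|w_{n-1}-c_0\|$. The claimed exponential growth follows. ∎
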